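\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\DTA}{\mathrm{DTA}}
\newcommand{\NDTA}{\mathrm{NDTA}}

\title{Dynamic-Threshold Algorithms for the Continuous Quadratic Knapsack Problem: Asymptotically Exact Complexity With and Without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xie and Yang studied a weighted form of Condat's projection algorithm (DTA) and its no-reset variant (NDTA). They proved that a linear number of removal passes requires the spread $\Phi$ of the data, its range divided by its smallest nonzero gap, to be $\exp[\Omega(n\log n)]$, provided that the weight ratio and the number of deletions per pass are bounded. We drop both hypotheses and determine the worst-case number of passes and the worst-case work of both algorithms, up to a factor $1+o(1)$, uniformly in $n$, $\Phi$ and the weight ratio. The two answers differ by one inequality. As a result, DTA makes at most $\log_2(n\Phi)+6$ passes for arbitrary weights, while NDTA can be quadratic on equally spaced data. For $\Phi=n^a$ with $a\ge1$, the worst-case work is asymptotic to $(a+1)n\log_2 n$ for DTA and to $n^2/2$ for NDTA. We also prove that resets never increase the removal work, and that on random instances with dense solutions both algorithms make $\log_2\log_2 n+O(1)$ passes.
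\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the continuous quadratic knapsack problem
\begin{equation}\label{P}
\min_{x\in\mathbb R^n}\ \sum_{i=1}^n w_ix_i^2
\quad\text{s.t.}\quad \sum_{i=1}^n w_ix_i=c,\quad x\le b, \tag{P}
\end{equation}
with positive weights $w_i$ and with $D=\sum_i w_ib_i-c>0$. Liu, Xie and Yang~\cite{LXY} solve it by a dynamic-threshold algorithm (DTA) modeled on that of Condat~\cite{Condat}, and by a variant without resets (NDTA). Both build an active set in linear time and then prune it in repeated removal passes. We measure the cost of these passes in terms of $n$ and two further parameters,
\[
\text{the \emph{weight ratio}}\quad\frac{\max_iw_i}{\min_iw_i}
\qquad\text{and the \emph{spread}}\quad\frac{L}{\delta},
\]
where $L=\max_ib_i-\min_ib_i$ and $\delta=\min\{|b_i-b_j|:b_i\ne b_j\}$. If all $b_i$ coincide, the spread is defined to be $1$.

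\subsection{Applications}

Two models are reduced to \eqref{P} in \cite[Theorems~2 and~3]{LXY}.

\textbf{Minimum variance allocation.} The weighted allocation problem with zero lower bounds corresponds to instances with $b>0$ and $c>0$.

\textbf{Sensor placement.} The continuous relaxation of sensor placement corresponds to instances with $b<0$ and $D=1$.

The active sets generated by the algorithms do not change if $b$ is translated with $D$ fixed, or if $b$ and $D$ are multiplied by the same positive number. Our worst-case results therefore hold within each of the two models.

\subsection{Related Work}

Median search solves \eqref{P} in linear time~\cite{Brucker}. The methods of Michelot~\cite{Michelot}, Kiwiel~\cite{Kiwiel}, Cominetti et al.~\cite{CMS} and Condat~\cite{Condat} are often faster in practice, although their worst case is quadratic. Condat~\cite{Condat} gives an adversarial sequence for Michelot's method.

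The closest work is~\cite{LXY}, which asks what makes the removal phase quadratic and what the reset contributes. Theorem~7 of that paper gives a family on which DTA is linear and NDTA is quadratic, and shows that both can be quadratic. Theorem~8 there implies that $\Theta(n)$ passes require spread $\exp[\Omega(n\log n)]$. It assumes a bounded weight ratio, boundedly many deletions in each pass and strictly positive threshold increments. It does not bound the running time on a general input of given spread, and it does not distinguish the two algorithms.

Michelot's iteration is an instance of the discrete Newton method. For that method, the trade-off between the decrease of the slope and the decrease of the residual is classical, as are the iteration bounds of logarithmic and $\log/\log\log$ type that follow from it; see Radzik~\cite{Radzik92,Radzik98}, McCormick and Ervolina~\cite{ME}, and Matsui et al.~\cite{MSS}. Our upper bound starts from this idea, in the form of a contraction inequality from the proof of \cite[Theorem~8]{LXY}. Our instances borrow from \cite[Example~1]{LXY} the device of listing a very low value first. What is new here is the additional constraint imposed by resets, the estimate of the total work, and constructions that match the upper bounds in every parameter range.

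For random data, Dai and Chen~\cite{DC} obtained linear average-case bounds for simplex projection of i.i.d.\ uniform vectors, in a regime where the projection is sparse. The experiments in~\cite{LXY} also cover dense solutions and show approximately linear growth.

\subsection{Our Contributions}

Consider instances of size $n$ with spread at most $\Phi$ and weight ratio at most $\xi$. Let $s_{\NDTA}(R)$ be the largest $s\le\min\{n,\Phi\}$ for which some $q\in(0,1]$ satisfies $(1+q)^s\le R$ and $q^{-s}\le\Phi$. Define $s_{\DTA}(R)$ in the same way, with the further condition $(1+1/q)^s\le n\Phi$.

\begin{itemize}
\item[(i)] For either algorithm $A$, the worst-case number of passes is asymptotic to $s_A(n\xi)$. The worst-case number of elements examined in these passes, which we call the \emph{work}, is asymptotic to $ns-s^2/2$ with $s=s_A(2\xi)$. This is our main result, Theorem~\ref{thm:main}. It assumes nothing about the course of the algorithm. Table~\ref{tab} lists some special cases.

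\item[(ii)] Resets improve the worst case itself: they give a bound of $\log_2(n\Phi)+6$ passes that is free of the weights (Corollary~\ref{cor:weights}). They never increase the work on any instance. In every parameter range, NDTA attains its worst case asymptotically on an instance that DTA solves in one pass (Theorem~\ref{thm:reset}).

\item[(iii)] On random instances with dense solutions, both algorithms make $\log_2\log_2n+O(1)$ passes (Theorem~\ref{thm:random}). Their expected running time on the uniform test family of~\cite{LXY} is thus $\Theta(n\log\log n)$.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Special cases of Theorem~\ref{thm:main}. Here $a\ge1$ and $\alpha\in(0,1)$ are fixed, and the first two rows hold up to a factor $1+o(1)$.}\label{tab}
\begin{tabular}{llcc}
\toprule
Quantity & Weight ratio & NDTA & DTA\\
\midrule
Work, $\Phi\to\infty$, $\ln\Phi=o(n\ln n)$ & fixed & $n\ln\Phi/\ln\ln\Phi$ & $n\ln\Phi/\ln\ln\Phi$\\
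Work, $\Phi=n^a$ & arbitrary & $n^2/2$ & $(a+1)n\log_2n$\\
Least spread for $\alpha n$ passes & fixed & $n^{(\alpha+o(1))n}$ & $n^{(\alpha+o(1))n}$\\
Least spread for $\alpha n$ passes & arbitrary & $(\alpha+o(1))n$ & $2^{(\alpha+o(1))n}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization of the Paper}

Section~\ref{sec:basic} collects identities for thresholds, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:analysis} proves the main theorem and derives its consequences for the reset mechanism. Section~\ref{sec:random} treats random instances, and Section~\ref{sec:concl} concludes.

\section{Basic Properties of Problem~\eqref{P}}\label{sec:basic}

Write $y_+=\max\{y,0\}$. The solution of \eqref{P} is $x_i^*=\min\{b_i,\tau^*\}$, where $\tau^*$ is the unique root of
\begin{equation}\label{eq:root}
\sum_{i=1}^nw_i(b_i-\tau^*)_+=D;
\end{equation}
see \cite[Theorem~1]{LXY}. For a nonempty index set $S$, put
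\[
W(S)=\sum_{i\in S}w_i,\qquad \theta(S)=\frac{\sum_{i\in S}w_ib_i-D}{W(S)},
\]
and let $\rho_i=\theta(\{i\})=b_i-D/w_i$. For every real $y$,
\begin{equation}\label{eq:id}
W(S)\bigl(\theta(S)-y\bigr)=\sum_{i\in S}w_i(b_i-y)-D.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $S$ be nonempty.
\begin{enumerate}[label=(\alph*),nosep]
\item $\theta(S)\le\tau^*$ and $\theta(S)<\max_{i\in S}b_i$.
\item If $S\subseteq U$, then
\begin{align*}
W(S)\bigl(\theta(S)-\theta(U)\bigr)&=\sum_{i\in U\setminus S}w_i\bigl(\theta(U)-b_i\bigr),\\
W(U)\bigl(\theta(S)-\theta(U)\bigr)&=\sum_{i\in U\setminus S}w_i\bigl(\theta(S)-b_i\bigr).
\end{align*}
\item If $i\notin S$, then $b_i-\theta(S\cup\{i\})=\dfrac{W(S)}{W(S)+w_i}\bigl(b_i-\theta(S)\bigr)$.
\item If $i\notin S$, then $\theta(S\cup\{i\})\le\rho_i$ if and only if $\rho_i\ge\sum_{j\in S}w_jb_j/W(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use \eqref{eq:id} with $y=\tau^*$, together with \eqref{eq:root}, and then with $y=\max_{i\in S}b_i$. For (b), subtract the identities \eqref{eq:id} for $S$ and for $U$, first at $y=\theta(U)$ and then at $y=\theta(S)$. Part (c) is a rearrangement of (b) with $U=S\cup\{i\}$. For (d), apply \eqref{eq:id} to $S\cup\{i\}$ with $y=\rho_i$. The right-hand side is then $\sum_{j\in S}w_j(b_j-\rho_i)$.
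\end{proof}

\section{Dynamic-Threshold Algorithms}\label{sec:alg}

The following procedure restates Algorithms~1 and~2 of~\cite{LXY}. The \emph{threshold} is always $\theta(S)$ for the current active set $S$, and it is updated in constant time whenever $S$ changes.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*,itemsep=2pt]
\item Start with $S=\{1\}$ and $\mathcal J=\emptyset$.
\item For $i=2,\dots,n$, skip $i$ if $b_i\le\theta(S)$. Otherwise NDTA inserts $i$ into $S$. DTA does the same if $\theta(S\cup\{i\})>\rho_i$. If this test fails, DTA \emph{resets}: it moves $S$ into $\mathcal J$ and sets $S=\{i\}$.
\item (DTA only.) Go once through $\mathcal J$, and insert $j$ into $S$ whenever $b_j>\theta(S)$.
\item Perform \emph{passes} until one of them deletes nothing. A pass visits the indices of $S$ in increasing order and deletes $i$ whenever $b_i\le\theta(S)$.
\item Output $x_i=\min\{b_i,\theta(S)\}$ for all $i$.
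\end{enumerate}

The order within a pass is the one used in the examples of~\cite{LXY}. Our worst-case upper bounds hold for any order. Arithmetic is exact and has unit cost.

Let $P$ be the number of passes, including the last one. Let $S_t$ be the active set at the start of pass $t$, and put $\tau_t=\theta(S_t)$, $W_t=W(S_t)$ and $\Delta_t=\tau_{t+1}-\tau_t$. The work is $T=\sum_{t=1}^P|S_t|$, and the running time is $\Theta(n+T)$.

\begin{lemma}\label{lem:inv}
In both algorithms the threshold never decreases. Throughout Step~4, every index outside $S$ satisfies $b_i\le\theta(S)$. At termination, $\theta(S)=\tau^*$ and $S=\{i:b_i>\tau^*\}$. For DTA, moreover,
\begin{equation}\label{eq:resetinv}
w_i(b_i-\tau_t)\le D\qquad\text{for all $i$ and all $t\le P$.}
\end{equation}
\end{lemma}

\begin{proof}
The set $S$ stays nonempty by Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:basic}(b), insertions and deletions do not lower the threshold. A reset gives the threshold $\rho_i\ge\theta(S\cup\{i\})>\theta(S)$. An index that is inactive during Step~4 has failed a comparison with an earlier threshold, so $b_i\le\theta(S)$. At termination we therefore have $S=\{i:b_i>\theta(S)\}$, and $\theta(S)$ solves \eqref{eq:root}. These facts are also in~\cite{LXY}.

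DTA starts with threshold $\rho_1$. After it has read an index $i\ge2$, the threshold is either at least $b_i$ or equal to $\max\{\theta(S\cup\{i\}),\rho_i\}$, where $S$ is the previous active set. Hence $\tau_t\ge\rho_i$ for all $i$, which is \eqref{eq:resetinv}.
\end{proof}

\begin{lemma}\label{lem:pass}
Let $\mu_t=\min_{i\in S_t}b_i$. In both algorithms,
\begin{equation}\label{eq:chain}
\mu_1\le\tau_1<\mu_2\le\tau_2<\dots<\mu_{P-1}\le\tau_{P-1}<\mu_P
\end{equation}
whenever $P\ge2$. Consequently $P\le\min\{n,L/\delta+1\}$, and
\begin{align}
&0<\Delta_t<L &&(1\le t\le P-2),\label{eq:range}\\
&\Delta_t+\Delta_{t+1}>\delta &&(1\le t\le P-3),\label{eq:gap}\\
&W_{t+1}\Delta_t=\sum_{i\in S_t\setminus S_{t+1}}w_i(\tau_t-b_i)\le(W_t-W_{t+1})\Delta_{t-1}&&(2\le t\le P-2).\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
Let $t<P$. The first deletion of pass $t$ takes place at threshold $\tau_t$, so $\mu_t\le\tau_t$. Each index of $S_{t+1}$ has survived a comparison with a threshold of at least $\tau_t$, so $\tau_t<\mu_{t+1}$. This proves \eqref{eq:chain}. The bound on $P$ and \eqref{eq:range} follow at once, and \eqref{eq:gap} follows from $\tau_{t+2}-\tau_t>\mu_{t+2}-\mu_{t+1}\ge\delta$. Finally, \eqref{eq:contract} follows from Lemma~\ref{lem:basic}(b) and $\mu_t>\tau_{t-1}$.
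\end{proof}

In particular, the threshold increment is automatically positive in all passes but the last two.

\section{Analysis of the Removal and Reset Mechanisms}\label{sec:analysis}

Let $n\ge2$, $\Phi\ge1$ and $\xi\ge1$. Denote by $\mathcal I(n,\Phi,\xi)$ the class of instances of size $n$ with spread at most $\Phi$ and weight ratio at most $\xi$. For $A\in\{\DTA,\NDTA\}$, let $P_A(n,\Phi,\xi)$ and $T_A(n,\Phi,\xi)$ be the maxima of $P$ and $T$ over this class.

\begin{definition}\label{def:adm}
Let $R\ge1$. A real number $s$ with $0\le s\le\min\{n,\Phi\}$ is \emph{$R$-admissible for NDTA} if some $q\in(0,1]$ satisfies
\begin{equation}\label{eq:adm}
(1+q)^s\le R,\qquad q^{-s}\le\Phi.
\end{equation}
It is \emph{$R$-admissible for DTA} if $q$ can be chosen so that, in addition,
\begin{equation}\label{eq:admD}
(1+1/q)^s\le n\Phi.
\end{equation}
We write $s_A(R)$ for the largest $R$-admissible number for $A$.
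\end{definition}

The maximum exists by compactness, since $q\ge\Phi^{-1/s}$. The admissible numbers form the interval $[0,s_A(R)]$. The function $s_A$ is nondecreasing, and the choice $s=q=1$ shows that $s_A(R)\ge1$ for $R\ge2$. For $R>1$ we have $s_{\NDTA}(R)=\min\{n,\Phi,\sigma\}$, where $\sigma$ is the positive root of
\begin{equation}\label{eq:sigma}
R^{1/\sigma}-\Phi^{-1/\sigma}=1.
\end{equation}

\begin{theorem}\label{thm:main}
Let $A\in\{\DTA,\NDTA\}$.
\begin{enumerate}[label=(\roman*)]
\item With $s=s_A(n\xi)$,
\[
(1-o(1))\,s\le P_A(n,\Phi,\xi)\le s+6.
\]
\item With $s=s_A(2\xi)$, we have $T_A(n,\Phi,\xi)\le16ns$ and
\[
T_A(n,\Phi,\xi)=(1+o(1))\Bigl(ns-\frac{s^2}{2}\Bigr).
\]
\end{enumerate}
In each part, $o(1)$ tends to zero as $s\to\infty$, uniformly in $n$, $\Phi$ and $\xi$. In particular, the worst-case running time on $\mathcal I(n,\Phi,\xi)$ is $\Theta(n\,s_A(2\xi))$, with absolute constants.
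\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. In both places $\varepsilon\in(0,1/8)$ is fixed, and ``large'' means larger than a constant that depends only on $\varepsilon$.

\subsection{Upper Bounds}\label{sec:upper}

\begin{lemma}\label{lem:upper}
Run $A$ on an instance in $\mathcal I(n,\Phi,\xi)$. If $1\le r\le P$ and $R\ge W_1/W_r$, then $r\le s_A(R)+6$.
\end{lemma}

\begin{proof}
We may assume $r\ge7$. By \eqref{eq:gap}, there are $a\in\{1,2\}$ and $z\in\{r-3,r-2\}$ with $\Delta_a>\delta/2$ and $\Delta_z>\delta/2$. Put $\ell=z-a\ge r-5$, and define $p\in(0,1)$ by $p^\ell=\delta/(2\Delta_a)$.

Let $\lambda_t=W_t/W_{t+1}-1$. Multiplying the inequalities \eqref{eq:contract} for $a<t\le z$ gives
\[
\prod_{t=a+1}^z\lambda_t\ge\frac{\Delta_z}{\Delta_a}>p^\ell.
\]
H\"older's inequality gives $\prod_t(1+\lambda_t)^{1/\ell}\ge1+\prod_t\lambda_t^{1/\ell}$. Together with \eqref{eq:range}, this yields
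\begin{equation}\label{eq:p12}
(1+p)^\ell\le\frac{W_{a+1}}{W_{z+1}}\le R,\qquad p^{-\ell}=\frac{2\Delta_a}{\delta}\le2\Phi.
\end{equation}

Suppose that $A=\DTA$. By \eqref{eq:id} and \eqref{eq:resetinv},
\[
W_{a+1}\Delta_a=\sum_{i\in S_{a+1}}w_i(b_i-\tau_a)-D\le nD.
\]
Since $\tau_{z+1}\ge\mu_1$, we also have
\[
D=\sum_{i\in S_{z+1}}w_i(b_i-\tau_{z+1})\le W_{z+1}L.
\]
Hence, for DTA,
\begin{equation}\label{eq:p3}
(1+1/p)^\ell=(1+p)^\ell p^{-\ell}\le\frac{2W_{a+1}\Delta_a}{W_{z+1}\delta}\le2n\Phi.
\end{equation}

It remains to remove the factors $2$. Let $q=\min\{1,2^{1/\ell}p\}$. Then $q^{-(\ell-1)}\le q^{-\ell}\le\Phi$. Since $2^{1/\ell}\le1+1/\ell$, Bernoulli's inequality gives $1+q\le(1+p)^{1+1/\ell}$, and so $(1+q)^{\ell-1}\le(1+p)^\ell\le R$. For DTA, \eqref{eq:p3} and $p\le q\le1$ give
\[
(1+1/q)^{\ell-1}\le\tfrac12(1+1/p)^\ell\le n\Phi.
\]
Finally, $\ell-1\le P-4\le\min\{n,\Phi\}$ by Lemma~\ref{lem:pass}. Thus $\ell-1$ is $R$-admissible, and $s_A(R)\ge r-6$.
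\end{proof}

The next lemma says that giving up a small fraction of $s$ creates room in all the constraints at once. It is needed for both the upper and the lower bounds.

\begin{lemma}\label{lem:slack}
Let $s$ be large and $R$-admissible for $A$, and let $k=\lfloor(1-2\varepsilon)s\rfloor$. There is $p\in(0,1)$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $(1+p)^k\le\max\{1+\varepsilon,\,R/s^2\}$;
\item $\sum_{j=0}^kp^{-j}\le(1-\varepsilon)\Phi$;
\item $(1+1/p)^k\le n\Phi/s^2$ if $A=\DTA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $q$ as in Definition~\ref{def:adm}, and let $q_0=2^{1-\varepsilon}-1\in(0,1)$.

Suppose first that $q\ge q_0$. Choose $p=1-s^{-2}$, so that $p^{-k}\to1$ as $s\to\infty$. For large $s$,
\[
(1+p)^k\le2^{(1-2\varepsilon)s}\le2^{-\varepsilon s}(1+q)^s\le R/s^2,
\qquad
\sum_{j=0}^kp^{-j}\le(k+1)p^{-k}\le(1-\varepsilon)s.
\]
Since $s\le\Phi$, this proves (a) and (b). For DTA, \eqref{eq:admD} implies $2^s\le n\Phi$. Therefore $(1+1/p)^k\le2^kp^{-k}\le2^s/s^2\le n\Phi/s^2$.

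Suppose now that $q<q_0$, and choose $p=q^{1+\varepsilon}$. Since $(1+\varepsilon)k\le(1-\varepsilon)s$, we have
\[
\sum_{j=0}^kp^{-j}\le s\,q^{-(1-\varepsilon)s}\le s\,q_0^{\varepsilon s}\Phi,
\]
which gives (b). For DTA, the inequality $1+1/p\le(1+1/q)^{1+\varepsilon}$ gives
\[
(1+1/p)^k\le(1+1/q)^{(1-\varepsilon)s}\le2^{-\varepsilon s}n\Phi,
\]
and (c) follows.

To prove (a), let $h=s\ln(1+q)$, so that $sq/2\le h\le\ln R$. If $q\ge s^{-1/2}$, then $h\ge\sqrt s/2$, and
\[
k\ln(1+p)\le(1-2\varepsilon)h\le h-2\ln s.
\]
If $q<s^{-1/2}$, then $k\ln(1+p)\le sq^{1+\varepsilon}\le2hs^{-\varepsilon/2}$. For large $s$, this is at most $h/2\le h-2\ln s$ when $h\ge4\ln s$, and at most $\ln(1+\varepsilon)$ when $h<4\ln s$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We have $W_1/W_r\le n\xi/|S_r|$. Lemma~\ref{lem:upper} with $r=P$ therefore proves the upper bound in (i). The same lemma shows that, for every integer $j\ge1$,
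\begin{equation}\label{eq:dyadic}
\#\{t:|S_t|>2^{-j}n\}\le s_A(2^j\xi)+6.
\end{equation}

Let $s=s_A(2\xi)\ge1$. If $u$ is $(2\xi)^j$-admissible, then $u/j$ is $2\xi$-admissible with the same $q$. Hence $s_A(2^j\xi)\le js$. Group the passes according to the ranges $2^{-j-1}n<|S_t|\le2^{-j}n$. By \eqref{eq:dyadic}, for every $j_0\ge0$,
\begin{equation}\label{eq:tail}
\sum_{t:\,|S_t|\le2^{-j_0}n}|S_t|\le ns\sum_{j\ge j_0}(j+7)2^{-j}.
\end{equation}
The choice $j_0=0$ gives $T\le16ns$.

Now fix $j_0=j_0(\varepsilon)\ge1$ so that the right-hand side of \eqref{eq:tail} is at most $\varepsilon ns$. Let $s$ be large, and apply Lemma~\ref{lem:slack} to $u=s_A(2^{j_0}\xi)\ge s$. Since $\max\{1+\varepsilon,2^{j_0}\xi/u^2\}\le2\xi$, the lemma shows that $\lfloor(1-2\varepsilon)u\rfloor$ is $2\xi$-admissible. Thus $u\le(s+1)/(1-2\varepsilon)$, and $u+6\le(1+3\varepsilon)s$.

By \eqref{eq:dyadic}, the passes not counted in \eqref{eq:tail} are among the first $(1+3\varepsilon)s$. As $|S_t|\le n-t+1$, we obtain
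\[
T\le\sum_{t=1}^{\lfloor s\rfloor}(n-t+1)+(3\varepsilon s+1)n+\varepsilon ns
\le ns-\frac{s^2}2+4\varepsilon ns+2n.
\]
Since $ns-s^2/2\ge ns/2$ and $\varepsilon$ is arbitrary, the upper bound in (ii) follows.
\end{proof}

\subsection{Worst-Case Instances}\label{sec:lower}

One family gives all the lower bounds. Its weights are integers, so it also covers the unweighted case $\xi=1$.

\begin{example}\label{ex}
Take integers $k\ge2$, $M\ge1$, $\omega\ge1$ and real numbers $p\in(0,1)$, $H>0$. Let $V_0=M$ and
\[
G_j=\lfloor pV_{j-1}\rfloor+1,\qquad V_j=V_{j-1}+G_j\qquad(1\le j\le k).
\]
Let $\theta_j=-\sum_{i=0}^{j-1}p^{-i}$ for $0\le j\le k+1$, so that $\theta_0=0$. Define
\[
v_0=H,\qquad v_j=\theta_j-\frac{V_{j-1}}{G_j}\,p^{-(j-1)}\qquad(1\le j\le k).
\]
The block $B_0$ consists of $M$ indices with weight $1$ and value $b_i=v_0$. For $j\ge1$, the block $B_j$ consists of $\lceil G_j/\omega\rceil$ indices with value $v_j$, whose weights are integers in $[1,\omega]$ with sum $G_j$. List the blocks in the order
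\[
B_k,\ B_0,\ B_1,\ \dots,\ B_{k-1}.
\]
If they contain $\nu\le n$ indices in total, append $n-\nu$ padding indices with weight $1$ and value $v_k$. Choose $c$ so that $D=MH$.
\end{example}

\begin{lemma}\label{lem:ex}
In Example~\ref{ex}, let $X=(1+p)^k$ and $\Lambda=\sum_{j=0}^kp^{-j}$.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $\nu\le(M+k)\bigl(1+(X-1)/\omega\bigr)$. The weight ratio is at most $\omega$, and the spread is less than $H+\Lambda$.
\item NDTA makes $k$ passes, and $T\ge k(M+k)-k(k+1)/2$.
\item If $MH\ge\max\{H+\Lambda,\omega\Lambda\}$, then DTA never resets, and so it behaves as NDTA does.
\item If $H=1/M$, then DTA makes one pass.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V_{j-1}$ is an integer and $p<1$, we have $pV_{j-1}<G_j\le V_{j-1}$. It follows that
\begin{equation}\label{eq:interlace}
\theta_{j+1}<v_j\le\theta_j-1\quad(1\le j\le k),\qquad \theta_1<v_0.
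\end{equation}
Let $U_j=B_0\cup\dots\cup B_j$. Then $\theta(U_0)=0$. The definition of $v_j$ gives $V_j\theta_j=V_{j-1}\theta_{j-1}+G_jv_j$, so $\theta(U_j)=\theta_j$ for all $j\le k$ by induction.

(a) By \eqref{eq:interlace}, $\delta>1$ and $v_k>-\Lambda$, which bounds the spread. The bound on the weight ratio is clear. From $V_j\le(1+p)V_{j-1}+1$ we get $V_j\le(1+p)^j(M+j)$. Hence
\[
\sum_{j=1}^k(G_j-1)\le(M+k)\sum_{j=1}^kp(1+p)^{j-1}=(M+k)(X-1).
\]
The bound on $\nu$ now follows from $\lceil G_j/\omega\rceil\le1+(G_j-1)/\omega$.

(b) All of $B_k$ enters the active set, by Lemma~\ref{lem:basic}(a). Every index of $U_{k-1}$ has a value greater than $\theta_k$. By Lemma~\ref{lem:basic}(b), we therefore have $\theta(S)\le\theta_k$ whenever $B_k\subseteq S\subseteq U_k$. Thus all of $U_{k-1}$ enters as well. The padding is skipped because $v_k<\theta_k$. So $S_1=U_k$.

The first pass begins by deleting $B_k$, which raises the threshold to $\theta_{k-1}$. Consider a scan through $U_j$, with $j\ge1$, that begins with active set $U_j$. By \eqref{eq:interlace}, it keeps $B_0,\dots,B_{j-1}$ and then deletes $B_j$. Hence $S_t=U_{k-t}$ for $2\le t\le k$, and pass $k$ deletes nothing. Summing $|S_t|\ge M+k-t$ over $1\le t\le k$ gives the bound on $T$.

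(c) For $i\in B_0$ we have $\rho_i=H-MH\le-\Lambda$. For every other index, $\rho_i<-MH/\omega\le-\Lambda$. All values exceed $-\Lambda$, so Lemma~\ref{lem:basic}(d) rules out a reset.

(d) By Lemma~\ref{lem:basic}(d), there is no reset within $B_k$. The first index of $B_0$ has $\rho_i=H-1>-1>v_k$ and causes a reset. The rest of $B_0$ is then inserted without a reset, and the threshold becomes $0$. All other values are negative, so $S_1=B_0$ and nothing is deleted.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We treat both parts together. For (i), let $R=n\xi$, $s=s_A(R)$ and $m=s$. For (ii), let $R=2\xi$, $s=s_A(R)$ and $m=n$. Assume that $s$ is large. In both cases,
\begin{equation}\label{eq:m}
s\le m\le n,\qquad mR/n\le s\xi.
\end{equation}
Take $k$ and $p$ from Lemma~\ref{lem:slack}, and let $X$ and $\Lambda$ be as in Lemma~\ref{lem:ex}. Use Example~\ref{ex} with
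\[
M=\lfloor(1-\varepsilon)m\rfloor-k,\qquad
\omega=\Bigl\lceil\frac{m(X-1)}{\varepsilon n}\Bigr\rceil,\qquad H=\varepsilon\Phi.
\]
Note that $M\ge\varepsilon m-1\ge\varepsilon m/2$.

We first check that the instance lies in $\mathcal I(n,\Phi,\xi)$. Lemma~\ref{lem:ex}(a) gives $\nu\le(1-\varepsilon)m+\varepsilon n\le n$. By Lemma~\ref{lem:slack}(b), the spread is less than $H+\Lambda\le\Phi$. If $\omega=1$, the weight ratio is $1$. If $\omega\ge2$, then $X-1>\varepsilon n/m\ge\varepsilon$, so $X\le R/s^2$ by Lemma~\ref{lem:slack}(a). Using \eqref{eq:m}, we obtain
\begin{equation}\label{eq:omega}
\omega\le\frac{2mX}{\varepsilon n}\le\frac{2\xi}{\varepsilon s}\le\xi.
\end{equation}

For $A=\DTA$ we must also exclude resets. We have $MH\ge\varepsilon^2m\Phi/2\ge\Phi\ge H+\Lambda$, which suffices if $\omega=1$. If $\omega\ge2$, we use the first inequality of \eqref{eq:omega}, the bound $\Lambda\le sp^{-k}$ and Lemma~\ref{lem:slack}(c) to get
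\[
\omega\Lambda\le\frac{2ms}{\varepsilon n}(1+1/p)^k\le\frac{2m\Phi}{\varepsilon s}\le\frac{\varepsilon^2m\Phi}{2}\le MH.
\]
So Lemma~\ref{lem:ex}(c) applies.

By Lemma~\ref{lem:ex}(b), algorithm $A$ makes $k\ge(1-2\varepsilon)s-1$ passes, which proves (i). When $m=n$, the same lemma gives
\[
T\ge k\lfloor(1-\varepsilon)n\rfloor-\frac{k(k+1)}2\ge ns-\frac{s^2}2-3\varepsilon ns-3n,
\]
which proves (ii). The statement on the running time follows from (ii) when $s$ exceeds an absolute constant. Otherwise it follows from $T\le16ns$ and the linear cost of Step~2.
\end{proof}

\begin{remark}
Michelot's method starts from $S=\{1,\dots,n\}$ and updates the threshold only between passes. Lemma~\ref{lem:pass} holds for it with the same proof. On Example~\ref{ex}, it first deletes $B_k$ and the padding, and then one block in each pass. The statements of Theorem~\ref{thm:main} for NDTA therefore hold for Michelot's method too.
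\end{remark}

\subsection{What the Reset Achieves}

The only difference between the two cases of Theorem~\ref{thm:main} is condition \eqref{eq:admD}. It is most visible when the weights are unrestricted.

\begin{corollary}\label{cor:weights}
For $\xi\ge2^n$ and $R\in\{2\xi,n\xi\}$,
\[
s_{\NDTA}(R)=\min\{n,\Phi\},\qquad s_{\DTA}(R)=\min\{n,\Phi,\log_2(n\Phi)\}.
\]
On every instance of spread at most $\Phi$, whatever the weights, DTA makes at most $\log_2(n\Phi)+6$ passes. For $\Phi=n^a$ with fixed $a\ge1$, the worst-case work over all weights is $(a+1+o(1))\,n\log_2n$ for DTA and $(\frac12+o(1))\,n^2$ for NDTA.
\end{corollary}

\begin{proof}
The choice $q=1$ satisfies \eqref{eq:adm} for all $s\le n$, and it minimizes the left-hand side of \eqref{eq:admD}. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
A simple instance shows the failure of NDTA. For $n\ge3$, let
\[
b=(-(n-1),0,-1,\dots,-(n-2)),\qquad w_i=2^{-b_i},\qquad D=1.
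\]
For $j\ge1$, the indices with values $0,-1,\dots,-j$ have threshold
\[
-j+\frac{2^{j+1}-j-3}{2^{j+1}-1}\in[-j,-j+1).
\]
As in Lemma~\ref{lem:ex}(b), NDTA makes $n-1$ passes, although the values are equally spaced.
\end{remark}

The two algorithms can also be compared on each individual instance.

\begin{theorem}\label{thm:reset}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item On every instance, DTA makes no more passes and does no more work than NDTA.
\item The class $\mathcal I(n,\Phi,\xi)$ contains an instance on which DTA makes one pass, while the work of NDTA is $(1-o(1))\,T_{\NDTA}(n,\Phi,\xi)$ as $s_{\NDTA}(2\xi)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Run the algorithms side by side, and write $S$ and $S'$ for the active sets of DTA and NDTA. We claim that $S\cup\mathcal J\subseteq S'$ and $\theta(S)\ge\theta(S')$ throughout Step~2. This is true initially. Consider the next index $i$.

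If $b_i\le\theta(S')$, both algorithms skip it. If $\theta(S')<b_i\le\theta(S)$, only NDTA inserts it, and its new threshold is below $b_i$ by Lemma~\ref{lem:basic}(c). If $b_i>\theta(S)$, both take it. In this case Lemma~\ref{lem:basic}(c) and $W(S)\le W(S')$ give $\theta(S\cup\{i\})\ge\theta(S'\cup\{i\})$, and a reset does not make the threshold of DTA smaller than $\theta(S\cup\{i\})$. The claim follows, and $S\subseteq S'$ after Step~3.

In Step~4, synchronize the passes index by index, letting DTA idle once it has stopped. While $S\subseteq S'$, Lemma~\ref{lem:inv} and the second identity of Lemma~\ref{lem:basic}(b) give $\theta(S')\le\theta(S)$. So an index deleted by NDTA is either deleted by DTA at the same moment or already inactive. Thus $S\subseteq S'$ persists. In the last pass of NDTA we have $S\subseteq S'=\{i:b_i>\tau^*\}$, so DTA deletes nothing in that pass either.

(ii) In the lower-bound instance for Theorem~\ref{thm:main}(ii) with $A=\NDTA$, replace $H=\varepsilon\Phi$ by $H=1/M$, which is smaller for large $s$. The instance remains in the class, and parts (b) and (d) of Lemma~\ref{lem:ex} apply.
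\end{proof}

\subsection{The Spread Needed for Long Removal Phases}

For a fixed weight ratio, the two algorithms have the same worst case to first order.

\begin{corollary}\label{cor:bounded}
Fix $\xi$ and let $n,\Phi\to\infty$. For both algorithms,
\[
T_A(n,\Phi,\xi)=(1+o(1))\Bigl(ns-\frac{s^2}{2}\Bigr),\qquad s=\min\Bigl\{n,\frac{\ln\Phi}{\ln\ln\Phi}\Bigr\}.
\]
\end{corollary}

\begin{proof}
When $R=2\xi\le n$, condition \eqref{eq:admD} follows by multiplying the two inequalities of \eqref{eq:adm}. Since $R^{1/\sigma}-1=\Theta(1/\sigma)$, equation \eqref{eq:sigma} gives $\ln\Phi=(1+o(1))\sigma\ln\sigma$. Hence $\sigma=(1+o(1))\ln\Phi/\ln\ln\Phi$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

The next result is the sharp form of the spread condition in~\cite{LXY}. It gives the constant in the exponent, shows that the condition is attained, and describes how it weakens as the weights grow.

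\begin{corollary}\label{cor:spread}
Fix $\alpha\in(0,1)$. Let $\Phi_A$ be the infimum of those $\Phi$ for which $P_A(n,\Phi,\xi)\ge\alpha n$, and let $n\to\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\ln(2\xi)=n^{\beta+o(1)}$ with $0\le\beta<1$, then $\ln\Phi_A=(\alpha(1-\beta)+o(1))\,n\ln n$ for both algorithms.
\item If $\xi\ge2^n$, then $\Phi_{\NDTA}=(\alpha+o(1))n$ and $\log_2\Phi_{\DTA}=(\alpha+o(1))n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $s=\alpha'n$ with $\alpha'\in(0,1)$ fixed. By Theorem~\ref{thm:main}(i), for large $n$, the $n\xi$-admissibility of $s$ is necessary for $P_A\ge\alpha n$ if $\alpha'<\alpha$, and sufficient if $\alpha'>\alpha$.

In case (i), the largest $q$ allowed by the first inequality of \eqref{eq:adm} is $(n\xi)^{1/s}-1=n^{\beta-1+o(1)}$. For this $q$, both $q^{-s}$ and $(1+1/q)^s/n$ equal $\exp[(\alpha'(1-\beta)+o(1))n\ln n]$. This is therefore the least $\Phi$ that makes $s$ admissible. Letting $\alpha'\to\alpha$ proves (i). Part (ii) follows in the same way from Corollary~\ref{cor:weights}.
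\end{proof}

\begin{remark}
Take $n=10^6$, $\xi=2.5$ and double-precision values in $[1,15]$, as in the numerical illustration of \cite[Theorem~8]{LXY}. Then $\Phi\le14\cdot2^{52}$, and for $R=n\xi$ we have $R^{1/44}-\Phi^{-1/44}<0.99$. By \eqref{eq:sigma} and Theorem~\ref{thm:main}(i), either algorithm makes at most $49$ passes on any such input, in exact arithmetic. The corresponding estimate in~\cite{LXY} is smaller, but it concerns only runs of passes that delete at most ten elements each.
\end{remark}

\section{Random Instances}\label{sec:random}

Random data have polynomial spread with high probability, so Corollary~\ref{cor:bounded} bounds the work by $O(n\log n/\log\log n)$. When a constant fraction of the indices stays active, the true order is smaller but still superlinear. The upper bound below reflects the quadratic convergence of Newton's method. The lower bound shows that updating the threshold after every deletion does not change the leading term.

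\begin{theorem}\label{thm:random}
Fix $\varphi\ge1$, $\xi\ge1$ and $\alpha\in(0,1)$. Let $b_1,\dots,b_n\in[0,1]$ be independent, with densities between $1/\varphi$ and $\varphi$ on $[0,1]$. With probability $1-O(n^{-2})$, the following holds for all $w\in[1,\xi]^n$ and all $c$ such that $c\ge\alpha n$ and $D\ge\alpha n$. DTA never resets, and both algorithms satisfy
\[
P=\log_2\log_2n+O(1),\qquad T=\Theta(n\log\log n).
\]
The implied constants depend only on $\varphi$, $\xi$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $n$ be sufficiently large. Call a set of cyclically consecutive indices a \emph{segment}. With probability $1-O(n^{-2})$, we have $\delta\ge n^{-4}$ and
\begin{equation}\label{eq:reg}
\frac{|I||K|}{2\varphi}\le\#\{i\in K:b_i\in I\}\le2\varphi|I||K|
\end{equation}
for all intervals $I\subseteq[0,1]$ of length at least $n^{-1/4}$ and all segments $K$ of size at least $n^{3/4}$.

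Indeed, a union bound over pairs gives $\Pr(\delta<n^{-4})\le\varphi n^{-2}$. For fixed $K$ and fixed $I$ of length at least $n^{-1/4}/2$, the count in \eqref{eq:reg} has mean at least $\sqrt n/(2\varphi)$. By Chernoff's bound, it deviates from its mean by more than a quarter with probability $e^{-\Omega(\sqrt n)}$. Take a union bound over the $O(n^4)$ pairs $(I,K)$ in which $I$ has endpoints in $n^{-1}\mathbb Z$, and approximate a general interval by such intervals from inside and outside. The rest of the proof is deterministic.

From $c=\sum_iw_i\min\{b_i,\tau^*\}\ge\alpha n$ we get $\alpha/\xi\le\tau^*<1$. By \eqref{eq:root}, the set $\{i:b_i>\tau^*\}$ has weight at least $D$, and it is contained in every $S_t$. Hence $W_t\ge\alpha n$ and $\alpha nP/\xi\le T\le nP$. Also $\rho_i\le1-\alpha n/\xi<0$, so Lemma~\ref{lem:basic}(d) excludes resets. It remains to estimate $P$ for NDTA.

\emph{Upper bound.} In the sum in \eqref{eq:contract}, only values in $(\tau_{t-1},\tau_t)$ contribute positively. With $\kappa=2\varphi\xi/\alpha$, inequality \eqref{eq:reg} therefore gives
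\[
\Delta_t\le\kappa\,\Delta_{t-1}\max\{\Delta_{t-1},n^{-1/4}\}\qquad(2\le t\le P-2).
\]
By \eqref{eq:chain}, $\sum_{t\le P-2}\Delta_t<1$. So either $P\le2\kappa+3$, or $\kappa\Delta_t\le1/2$ for some $t\le2\kappa+1$. From that pass on, $\kappa\Delta_t\le(\kappa\Delta_{t-1})^2$ as long as $\Delta_{t-1}>n^{-1/4}$. After at most $\lceil\log_2\log_2n\rceil$ further passes, the increment is at most $n^{-1/4}$. Each later pass multiplies it by at most $\kappa n^{-1/4}\le n^{-1/5}$. After twenty more passes, all increments with $t\le P-2$ are below $n^{-4}/2\le\delta/2$. In view of \eqref{eq:gap}, $P\le\log_2\log_2n+O(1)$.

\emph{Lower bound.} Regard Steps~1 and~2 as pass $0$. Let \emph{time} $tn+i$ be the turn of index $i$ in pass $t$. Nothing happens at that time if $t\ge1$ and $i$ is inactive, or if the algorithm has stopped. Let $e(u)$ be $\tau^*$ minus the threshold after time $u$. Then $e$ is nonincreasing, and $e(u)=0$ for $u\ge Pn$.

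We claim that if $2n^{-1/4}\le y\le\min\{e(u),\tau^*\}$ and $h$ is an integer with $n^{3/4}\le h\le\min\{u,n\}$, then
\begin{equation}\label{eq:delay}
e(u+n-h)\ge\frac{hy^2}{8\varphi\xi n}.
\end{equation}
The indices whose turns are at times $u-h+1,\dots,u$ form a segment. By \eqref{eq:reg}, at least $hy/(4\varphi)$ of them have values in $(\tau^*-y,\tau^*-y/2]$. These values exceed every threshold up to time $u$, so the indices have been inserted and not deleted. Their next turns come after time $u+n-h$, so they belong to the active set $S$ at that time. By \eqref{eq:id} and \eqref{eq:root},
\[
W(S)\bigl(\tau^*-\theta(S)\bigr)=D-\sum_{i\in S}w_i(b_i-\tau^*)
\ge\sum_{i\in S}w_i(\tau^*-b_i)_+\ge\frac{hy^2}{8\varphi}.
\]
Since $W(S)\le\xi n$, this proves \eqref{eq:delay}.

Let $u_0=\lfloor\alpha n/\xi\rfloor$. At time $u_0$ the active weight is at most $\alpha n\le D$, so the threshold is at most $0$. Hence $e(u_0)\ge\tau^*\ge y_0$, where $y_0=\alpha/\xi$. With $\gamma=\alpha/(32\varphi\xi^2)$, define
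\[
h_j=\lfloor2^{-j}u_0\rfloor,\qquad u_{j+1}=u_j+n-h_j,\qquad y_{j+1}=\gamma2^{-j}y_j^2.
\]
The sequence $y_j$ is decreasing. The increments of $2^{-j}\ln(1/y_j)$ are $2^{-j-1}(\ln(1/\gamma)+j\ln2)$, which are summable. Thus $\ln(1/y_j)\le C2^j$ for a constant $C\ge1$.

Let $j_*=\lfloor\log_2(\ln n/(5C))\rfloor$. For $j\le j_*$ we have $y_j\ge n^{-1/5}\ge2n^{-1/4}$ and $h_j\ge2^{-j}\alpha n/(4\xi)\ge n^{3/4}$. Also $h_j\le u_0\le\min\{u_j,n\}$. Induction with \eqref{eq:delay} therefore gives $e(u_j)\ge y_j>0$ for all $j\le j_*$. Finally, $\sum_jh_j\le2u_0$ implies $u_{j_*}\ge(j_*-1)n$. As $u_{j_*}<Pn$, we conclude that $P\ge j_*=\log_2\log_2n-O(1)$.
\end{proof}

\begin{remark}
The uniform test family of \cite[Section~4.1]{LXY} has independent $w_i$ uniform on $[10,25]$, independent $b_i$ uniform on $[1,15]$, and $c=0.6\sum_iw_ib_i$. Normalize the weights to $[1,2.5]$ and the values to $[0,1]$. Then $c/n$ and $D/n$ have means $0.475$ and $0.4$. By Hoeffding's inequality, both exceed $1/4$ with probability $1-e^{-\Omega(n)}$. Since $T\le n^2$ always, Theorem~\ref{thm:random} shows that the expected running time is $\Theta(n\log\log n)$.

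The extra factor is hard to detect. As $n$ goes from $5\times10^4$ to $10^7$, the value of $\log_2\log_2n$ rises only from about $4.0$ to $4.5$. The average pass counts reported in~\cite{LXY} over this range lie between $4.6$ and $5.0$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

We have determined, to first order, the worst-case number of passes and the worst-case work of DTA and NDTA for all sizes, spreads and weight ratios. The reset contributes the single constraint \eqref{eq:admD}. This constraint does not affect the leading term of the work for a fixed weight ratio, but for unrestricted weights and polynomial spread $\Phi\ge n$ it lowers the work from quadratic to $\Theta(n\log n)$. Resets never add removal work. On random instances with dense solutions, both algorithms take $\Theta(n\log\log n)$ time.

Three questions remain open. We have not determined the second-order terms in Theorem~\ref{thm:main}. Our analysis assumes exact arithmetic, so it does not cover rounding errors in the threshold. Finally, it relies on the monotonicity of the threshold, which is lost when the variables have both lower and upper bounds.

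\end{document}
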